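# Generic recovery of V-structures under parametric and product-form selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal genes are usually sought in samples that over-represent patients. Such selection destroys the V-structures that point into the disease, and independence tests on the sample cannot bring them back. We show that they can nevertheless be recovered, with the graph unknown and hidden variables allowed. Suppose that the inclusion probability is positive, depends only on observed variables, and is an unknown member of a known family. Accept an independence whenever some correction from that family makes it hold. We prove that, for generic network parameters, this rule returns exactly the d-separations of the population in three settings. In the first, the family is analytic with $k$ parameters, the variables are finite, and all but one have at least $2k+3$ states. In the second, the variables are continuous with densities bounded above and below, and the family is either analytic of any finite dimension or consists of all products of one-variable functions bounded away from zero and infinity. In the third, the sample is case–control on a binary disease, and every other variable is finite with at least three states. In this last setting a single V-structure also determines the prevalence, and two states do not suffice. The main tool is a lower bound on the codimension of unfaithfulness that holds under every reweighting.

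**Keywords:** Causal gene; V-structure; Selection bias; Case–control data; Faithfulness

## 1. Introduction

Genomic studies seldom draw their subjects at random. Patients are recruited because they are ill, controls are added in similar numbers, and participation varies with the measured traits. A method for finding the genes that cause a disease must therefore work on a distorted picture of the population.

Cai, Zhang, and Hao (2013) proposed to find causal genes by combining V-structures: pairs of genes that are independent until the disease state is conditioned on. Their prostate data contain 52 patients and 50 controls. But recruiting on disease status is itself a partial conditioning on the disease. Independent causes are in general dependent in such a sample, however large it is.

The standard theory treats this loss as permanent. The FCI algorithm extracts all the information in the conditional independences of a selected sample (Zhang, 2008), yet it cannot place an arrowhead at any ancestor of the selection. In a case–control study this excludes the disease and all of its causes.

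There is an obvious remedy. One can try every plausible correction of the bias, and accept an independence if any of them restores it. The danger is that a wrong correction may manufacture an independence. The usual argument that unfaithful parameters have measure zero does not apply, because a continuum of corrections is being tried. For two-state genes the remedy does fail, on an open set of populations (Section 5).

In this paper we prove that the remedy is generically correct when the variables have enough states. With $r$ states per variable, a false independence imposes at least $\lfloor (r-1)/2\rfloor$ constraints on the network, whatever the graph and the reweighting. For a fixed number of variables it imposes order $r^2$ constraints. A family of corrections with fewer parameters generically cannot meet them.

For continuous variables, this covers every finite-dimensional analytic selection model. It also covers selection that acts on every observed variable at once, through separate unknown functions. FCI finds no arrowhead at all in that case, whereas the population's whole equivalence class is generically identifiable. For case–control data, a separate argument gives the exact requirement of three states. These are identifiability results, and we do not claim a sample size that is uniform over networks.

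Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the theorems and the algorithm. Section 5 shows why the assumptions are needed, and Section 6 concludes.

## 2. Related work

Constraint-based discovery under selection is the background of this work. Ancestral graphs describe the independences of a selected sample (Richardson & Spirtes, 2002), and FCI learns their equivalence class (Spirtes, Glymour, & Scheines, 2000; Zhang, 2008). Chen and Mooij (2026) study effect identification from such graphs. Carey, Ansanelli, Wolfe, and Evans (2025) characterize what interventions can distinguish under confounding and selection, and give sufficient conditions for observational equivalence.

Other methods correct the bias by using further knowledge. Bareinboim, Tian, and Pearl (2014) assume a known graph. Borboudakis and Tsamardinos (2015) learn networks from case–control data when the population distribution of the selection variables is known. Zhang, Zhang, Huang, Schölkopf, and Glymour (2016) restrict the functional form of the mechanisms.

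The closest work is that of Evans and Didelez (2015). They show that independences assumed to hold in a discrete population can generically undo selection, and we take this idea from them. Chatterjee and Carroll (2005) use an assumed gene–environment independence in a similar way. Armen and Evans (2018) compute one of the resulting constraints and suggest that such constraints could improve structure learning. Our question is the converse one that structure learning needs: if no independence is known beforehand, is an independence obtained by reweighting real?

Without reweighting, generic faithfulness is due to Meek (1995b) for finite networks. Boeken, Forré, and Mooij (2024) give topological versions for nonparametric ones. Our active trees come from the completeness proofs for d-separation (Geiger, Verma, & Pearl, 1990; Meek, 1995b). The use of a quadratic weight to isolate disjoint monomials in Lemma 3 follows Strassen's (1987) degeneration of matrix multiplication.

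## 3. Preliminaries

Let $G$ be a directed acyclic graph on a set $V$ of $N$ variables. The genes and the disease state are observed, and any other variables are hidden. Unless stated otherwise, each variable has finitely many states $0,1,\dots$, at least two. The population is
$$P_\theta(x)=\prod_{v\in V}\theta_v(x_v\mid x_{\mathrm{pa}(v)}).$$
The set $\Theta$ of strictly positive tables is open in an affine space, and "almost every" refers to Lebesgue measure on it.

A *weight* is a positive function $u(x)$, and $P^u_\theta$ is the distribution proportional to $uP_\theta$. A *statement* $(a,b\mid C)$ asserts that $a$ and $b$ are independent given $C$. It is *connected* if $a$ and $b$ are d-connected given $C$ in $G$. It holds in $P_\theta^u$ exactly when all $2\times2$ minors of the matrices
$$M^c_{ij}=\sum_{x:\;x_a=i,\;x_b=j,\;x_C=c}u(x)\prod_{v\in V}\theta_v(x_v\mid x_{\mathrm{pa}(v)})\tag{1}$$
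vanish. A family of weights has *dimension at most $k$* if it is a countable union of images of real-analytic maps defined on open subsets of $\mathbb R^k$.

**Definition 1 (Selection Model).** A selection model is a known family $\mathcal W$ of weights that depend only on observed variables. The sample distribution $Q$ is the observed margin of $P_\theta^{w^*}$ for an unknown $w^*\in\mathcal W$.

Up to scale, case–control sampling has dimension one. Logistic participation with $s$ covariates has dimension at most $s+1$, even if we do not know which observed variables are the covariates.

**Definition 2 (Restorable Statement).** A statement about observed variables is restorable if it holds in the distribution proportional to $Q/w$ for some $w\in\mathcal W$.

**Definition 3 (Safe Parameter).** A parameter $\theta$ is safe for a family $\mathcal U$ if no connected statement holds in $P^u_\theta$ for any $u\in\mathcal U$.

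Every d-separation among observed variables is restorable, by taking $w=w^*$. Hence, if $\theta$ is safe for $\{w^*/w:w\in\mathcal W\}$, the restorable statements are exactly these d-separations.

We use two standard facts.

**(F1)** Fix a monomial order that refines total degree. If at least $\sigma$ variables must be set to zero to annihilate the leading monomials of some real polynomials, then their common real zero set has codimension at least $\sigma$ (Cox, Little, & O'Shea, 2015, Chapter 9).

**(F2)** A linear projection does not increase the dimension of a semialgebraic set. It lowers the dimension by at most the largest dimension of a fibre (Bochnak, Coste, & Roy, 1998).

## 4. Combinatorial formulation and algorithm

### 4.1. V-structures and active trees

We adapt the V-structures of Cai et al. (2013) by replacing independence with restorability.

**Definition 4 (Restored V-structure).** The genes $g_1,g_2$ form a restored V-structure at $y$ if, for some $Z$, the statement $(g_1,g_2\mid Z)$ is restorable and $(g_1,g_2\mid Z\cup\{y\})$ is not.

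To show that these are the V-structures of the population, we need a convenient witness of d-connection.

**Lemma 1.** *If $(a,b\mid C)$ is connected, then $G$ has a subgraph $T$ of the following form. It consists of a path from $a$ to $b$ and, for each collider on the path, a directed path from that collider to $C$. These* tails *may be trivial, are pairwise disjoint, and meet the path only at their colliders. Their last nodes, the* ends*, are the only nodes of $T$ in $C$.*

**Proof.** Choose an active path that minimizes the sum, over its colliders, of the directed distance to $C$. Choose shortest tails.

Suppose that the tail of $v$ returns to the path, first at $v'$. Replace the segment between $v$ and $v'$ by that part of the tail. The new path is active and $v$ is no longer a collider. The only possible new collider is $v'$, which is closer to $C$. This contradicts minimality.

Suppose next that the tails of $v$ and $v'$ meet, and let $z$ be the first common node along the tail of $v$. Replacing the segment between them by $v\to\cdots\to z\leftarrow\cdots\leftarrow v'$ again gives an active path with a smaller sum. ∎

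We call $T$ an *active tree*. Both $a$ and $b$ are leaves of $T$. The ends have no children in $T$, and every other childless node of $T$ is $a$ or $b$.

### 4.2. False independences

Fix a connected statement, an active tree $T$ and a weight $u$. Let $F_u\subset\Theta$ be the set of parameters for which the statement holds in $P^u_\theta$.

A node is *driven* if it has a parent in $T$. Its *family* consists of itself and its parents in $T$. A *move* at a driven node $v$ is specified by an assignment $\sigma$ of states to its family, with $\sigma_v\ne0$. With amplitude $z$, the move adds $z$ to $\theta_v(\sigma_v\mid\cdot)$ and subtracts $z$ from $\theta_v(0\mid\cdot)$, in every row that agrees with $\sigma$ on the parents in $T$.

Distinct moves are linearly independent. By (F2), to bound the codimension of $F_u$ we may fix a set of moves, start from an arbitrary $\theta^0\in\Theta$, and bound the codimension in the space of amplitudes.

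Each factor of (1) is affine in the amplitudes at its own node. A term is *full* if it contains one amplitude from each driven node. Unless they cancel, the full terms form the part of highest degree.

**Lemma 2.** *If all variables except at most one have at least $r\ge3$ states, then $F_u$ has codimension at least $\lfloor(r-1)/2\rfloor$.*

**Proof.** Let $y$ denote the exceptional variable, if there is one.

*Case 1: every node of $T$ other than $b$ and the ends has at least $r$ states.* After exchanging $a$ and $b$, this also covers $y=a$.

For $1\le i<r$, let $\xi^i$ give state $1$ to $b$ and the ends, and state $i$ to the other nodes of $T$. At each driven node $v$, use the move specified by $\xi^i$, with amplitude $z_{v,i}$. Every family contains a node other than $b$ and the ends, so these moves are distinct. Put $m_i=\prod_v z_{v,i}$, and fix a value $c$ that gives state $1$ to the ends.

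Suppose that a configuration $x$ with $x_a=i\ge1$ and $x_C=c$ contributes to a full term $\prod_v z_{v,i(v)}$. The parents in $T$ of a driven node $v$ then agree with $\xi^{i(v)}$, and $v$ either agrees with it or is in state $0$. The node $a$, the ends, and all nodes with a child in $T$ have nonzero states. Thus only $b$ can be in state $0$.

The families form a connected system. A node shared by two families is neither $b$ nor an end, so its state equals the label of both. It follows that $i(v)=i$ for every $v$.

Hence the full part of $M^c_{i1}$ is $\kappa_im_i$ with $\kappa_i>0$, and the full part of $M^c_{i0}$ is $-\kappa_i'm_i$ with $\kappa_i'\ge0$. For fixed $\lambda>0$, the polynomials
$$M^c_{i1}-\lambda M^c_{i0},\qquad 1\le i<r,$$
have leading monomials $m_i$, which share no variables. By (F1), their zero set has codimension at least $r-1$. Letting $\lambda$ vary and using (F2), we obtain the following.

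> $(*)$ The amplitudes that keep $\theta$ in $\Theta$ and make columns $0$ and $1$ of $M^c$ proportional form a set of codimension at least $r-2$.

This settles Case 1. The proof of $(*)$ also works for a nonnegative weight, provided that the two columns are positive on $\Theta$ and, for each $i$, the weight is positive on some configuration extending $\xi^i$ and $c$.

*Case 2: $y$ is an interior non-collider of the path.* Exchanging $a$ and $b$ if necessary, assume that the edge from $y$ towards $b$ points away from $y$. Let $R$ be the component of $T-y$ containing $b$. Then $T-R$ is an active tree for $(a,y\mid C)$. Give it the moves of Case 1, with $y$ in the role of $b$, and call them *left* moves.

For $1\le j<r$, let $\eta^j$ give state $j\bmod2$ to $y$, state $1$ to the ends in $R$, and state $j$ to the rest of $R$. These assignments specify the *right* moves, at the driven nodes of $R$. Let $n_j$ be the product of the right amplitudes with label $j$, and keep $c$ as before.

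Run the argument of Case 1 from $b$. It shows that, for $1\le j<r$, the part of $M^c_{ij}$ that is full in the right amplitudes is $n_jA_{ij}$. Here $A_{ij}$ is obtained from (1) by summing only over configurations that extend $\eta^j$, and omitting the factors of the driven nodes of $R$. It depends only on the left amplitudes.

For $1\le l\le\lfloor(r-1)/2\rfloor$, columns $2l-1$ and $2l$ of $A$ are columns $1$ and $0$ of the matrix (1) for $(a,y\mid C)$ under a nonnegative weight. That weight is $u$, multiplied by the indicator that $x$ extends $\eta^{2l-1}$ or $\eta^{2l}$, and divided by the omitted factors evaluated at $\theta^0$. It meets the conditions above. By $(*)$, outside a set of left amplitudes of codimension at least $r-2$, none of these column pairs is proportional.

Fix left amplitudes outside that set. For each $l$, some minor of $M^c$ then has leading monomial $n_{2l-1}n_{2l}$ in the right amplitudes. These monomials share no variables, so (F1) and (F2) give the claim.

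*Case 3: $y$ lies on a tail, possibly as its collider, and is not its end.* Let $R$ be the part of this tail after $y$. Then $T-R$ is an active tree for $(a,b\mid C\cup\{y\})$. Give it the moves of Case 1 as left moves.

For $1\le j<r$, let $\eta^j$ give state $1$ to $y$ and state $j$ to all of $R$. Define the right moves and $n_j$ as before. Let $c(j)$ give state $j$ to the end in $R$ and state $1$ to the other ends.

The part of $M^{c(j)}$ that is full in the right amplitudes is $n_jA^j$. As in Case 2, $A^j$ is a matrix (1) under a nonnegative weight, now for $(a,b\mid C\cup\{y\})$ with $y=1$. By $(*)$, outside a set of left amplitudes of codimension at least $r-2$, every $A^j$ has a nonzero minor. For such left amplitudes we obtain minors with leading monomials $n_1^2,\dots,n_{r-1}^2$. Again (F1) and (F2) give the claim. ∎

Lemma 2 does not depend on the size of the network. When the size is fixed, labels with two coordinates give a quadratic bound.

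**Lemma 3.** *If every variable has at least $r$ states, then $F_u$ has codimension at least $SD$, where $S=\lfloor r/2\rfloor$ and $D=\lfloor (r-1)/(2N)\rfloor$.*

**Proof.** Use all moves whose states lie in $\{1,\dots,r-1\}$. For an assignment $\xi$ of such states to $T$, let $z^\xi$ be the product of the amplitudes that it specifies. Distinct assignments give distinct monomials.

Suppose that $i$, $j$ and the states of the ends lie in this range. Then no node of $T$ is in state $0$ in a full term. The full part of $M^c_{ij}$ is therefore
$$\sum_\xi\kappa(\xi)\,z^\xi,\qquad \kappa(\xi)>0,\tag{2}$$
where $\xi$ ranges over the assignments that agree with $i$, $j$ and $c$.

Form an undirected tree $T^*$ from $T$ by deleting each collider that lies in $C$ and joining its two parents. The leaves of $T^*$ are $a$, $b$ and the ends of the nontrivial tails. Assign each old edge to its head and each new edge to the deleted collider. Every driven node then owns at least one edge, and the edges that it owns lie inside its family.

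Root $T^*$ at $a$. Put $h(b)=1$ and $h=0$ at the ends. At every other node, let $h$ be one more than its maximum over the successors of that node. Then $0\le h\le N$.

Give an edge $e$ the conductance $\gamma_e>0$ for which $\gamma_e$ times the drop of $h$ along $e$ equals the number of leaves beyond $e$. This flow is conserved at every node that is not a leaf. Hence, for all $s$ and $d$, the function $s+dh$ is the unique real minimizer of
$$E(\xi)=\sum_{e=\{v,v'\}}\gamma_e(\xi_v-\xi_{v'})^2$$
among functions with the same values at the leaves.

Give each amplitude the energy of the edges owned by its node, so that $z^\xi$ has energy $E(\xi)$. Order monomials by degree, then by energy with smaller energy leading, and then lexicographically.

For $1\le s\le S$ and $0\le d\le D$, let $\xi(s,d)$ equal $s+dh$ on $T^*$ and $s$ on the deleted colliders. Its values lie in $\{1,\dots,r-1\}$, since $S+ND\le r-1$. The values at the two endpoints of any edge of $T^*$ determine $(s,d)$. So the monomials $z^{\xi(s,d)}$ share no variables.

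Fix $s$, and let $c$ give state $s$ to all ends. The least real energy with values $i$ at $a$, $j$ at $b$ and $s$ at the ends has the form
$$q(i,j)=\alpha(i-s)^2+\beta(j-s)^2-2\gamma(i-s)(j-s).$$
We claim that $\gamma>0$. Let $f$ be the minimizer with value $1$ at $a$ and $0$ at the other leaves, and let $b'$ be the neighbour of $b$. Summation by parts gives $\gamma=\gamma_{\{b,b'\}}f(b')$, and $f(b')>0$ by the maximum principle.

For $d\ne d'$, take the rows $i=s+dh(a)$, $i'=s+d'h(a)$ and the columns $j=s+d$, $j'=s+d'$. Then
$$q(i,j)+q(i',j')-q(i,j')-q(i',j)=-2\gamma(i-i')(j-j')<0.$$
By (2), the corresponding minor has leading monomial $z^{\xi(s,d)}z^{\xi(s,d')}$. To annihilate all these products, one must annihilate at least $D$ of the $D+1$ monomials for each $s$. The result follows from (F1). ∎

**Theorem 1.** *Let $\mathcal U$ be a family of weights of dimension at most $k$. Almost every $\theta\in\Theta$ is safe for $\mathcal U$ if either*

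*(a) all variables except at most one have at least $2k+3$ states; or*

*(b) all variables have at least $r$ states, and $k<\lfloor r/2\rfloor\lfloor(r-1)/(2N)\rfloor$.*

*In particular, if every variable has exactly $r\ge6N^2$ states, then almost every $\theta$ is safe for the family of all product weights $\prod_vu_v(x_v)$.*

**Proof.** It suffices to treat one connected statement and one analytic map $\tau\mapsto u_\tau$. By Lemmas 2 and 3, every $F_{u_\tau}$ has codimension at least $k+1$.

The set $\{(\tau,\theta):\theta\in F_{u_\tau}\}$ is real-analytic, so it is a countable union of analytic submanifolds (Bierstone & Milman, 1988). Take one of them, of dimension $e$, and a point at which its projection to $\tau$ has maximal rank. By the constant rank theorem, the fibre through this point contains a manifold of dimension at least $e-k$. Hence $e-k\le\dim\Theta-k-1$. Thus $e<\dim\Theta$, and the projection of the submanifold to $\Theta$ is null.

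Product weights, normalized by $u_v(0)=1$, have dimension $N(r-1)$. If $r\ge6N^2$ and $N\ge2$, then $\lfloor(r-1)/(2N)\rfloor\ge2N+1$, and (b) applies. ∎

For continuous expression levels, the conditions on $k$ and $N$ disappear. Let the variables take values in $[0,1]$, and fix $B>1$. Let $\Theta_B$ be the complete metric space of tuples of conditional densities with values in $[1/B,B]$, under the $L^1$ distance. Here *generic* means outside a meagre set.

**Theorem 2.** *A generic $\theta\in\Theta_B$ is safe for $\mathcal U$ in each of the following cases.*

*(a) $\mathcal U$ is a countable union of finite-dimensional families, each an analytic map from an open subset of some $\mathbb R^k$ into the positive continuous functions with the supremum norm. In this case one variable may be finite, with the uniform reference measure.*

*(b) $\mathcal U$ consists of all products $\prod_vu_v(x_v)$ of measurable functions bounded away from zero and infinity.*

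**Proof.** Split $\mathcal U$ into countably many pieces. In (a), restrict the parameter $\tau$ to compact sets. In (b), require $1/l\le u_v\le l$ for an integer $l$. Fix one piece and one connected statement. We show that the set of $\theta$ for which some weight in the piece makes the statement hold is closed and has empty interior.

Let $K$ be the unnormalized weighted density of $(x_a,x_b,x_C)$. The statement is equivalent to the almost-everywhere identity
$$K(x_a,x_b,x_C)\,K(x_a',x_b',x_C)=K(x_a,x_b',x_C)\,K(x_a',x_b,x_C).\tag{3}$$
In (b), the factors at $a$, $b$ and $C$ cancel from (3), so we set them equal to $1$.

*Closedness.* Let $\theta_n\to\theta$, with (3) holding under weights $u_n$. The joint densities are uniformly bounded and converge in $L^1$. In (a), a subsequence of the weights converges uniformly within the piece. In (b), pass to a subsequence along which every factor converges weak-*. The products then converge weak-*, since products of one-variable functions span a dense subspace of $L^1$. In both cases, dominated convergence gives $K_n\to K$ in $L^1$, and (3) passes to the limit.

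*Empty interior.* Cut $[0,1]$ into $r$ equal cells. A network whose densities are constant on products of cells is a finite network on the cells. Average any given densities over cells, and mix in a little of the uniform density. This shows that every nonempty open subset of $\Theta_B$ contains a nonempty open set of such finite networks, for all large $r$.

Suppose that (3) holds for one of them, and integrate it over cells of $x_a,x_a',x_b,x_b'$. In (b), the statement follows for the finite network under the product of the cell averages of the $u_v$. In (a), the integrated identity is continuous in $x_C$ inside each cell, so it holds at the midpoints. The statement then follows for the finite network under the weight obtained by putting $x_C$ at the midpoints and averaging $u_\tau$ over the other cells. These weights form an analytic family whose dimension does not grow with $r$.

For large $r$, Theorem 1 excludes both conclusions for almost every finite network. ∎

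### 4.3. Combining V-structures

We return to finite networks and consider case–control data. The disease $y$ is binary, and only the two conditional distributions given $y$ are informative. Let $P^t_\theta$ be the population reweighted by $t>0$ on $y=1$ and by $1$ on $y=0$. Each candidate prevalence corresponds to one value of $t$, and the true prevalence corresponds to $t=1$.

Theorem 1 asks for five states here. We now show that three suffice, and that all V-structures agree on the prevalence.

**Lemma 4.** *Suppose that every variable except $y$ has at least three states, that $y\notin C\cup\{a,b\}$, and that $(a,b\mid C\cup\{y\})$ is connected. Let $h\in\{2,3\}$, $\pi\in(0,1)$ and $0<t\ne1$. There are nonnegative tables under which every variable uses only its first $h$ states, $P_\theta(y=1)=\pi$, and some matrix (1) for $(a,b\mid C)$ has rank $h$.*

**Proof.** Take an active tree for $(a,b\mid C\cup\{y\})$. Its sources are uniform on $h$ states. Each collider indicates whether its two parents agree, and the other nodes of the tree copy their parent. Nodes outside the tree, except $y$, are constant. Let $c$ give state $1$ to the ends in $C$, and give the rest of $C$ its constant values.

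If $y$ is outside the tree, make it an independent coin with mean $\pi$. The nonzero block of $M^c$ is then a multiple of the $h\times h$ identity.

Otherwise $y$ is an end, and the rules above prescribe for it a bit $I$ with mean $1/h$. Put $P(y=1\mid I)=\pi+\varepsilon(I-1/h)$ instead, for a small $\varepsilon>0$. The nonzero block of $M^c$ is then proportional to $\alpha+\beta\,\mathbf 1[i=j]$, where $\alpha>0$, $\alpha+\beta>0$ and $\beta=(t-1)\varepsilon$. Its eigenvalues $\beta$ and $h\alpha+\beta$ are nonzero. ∎

**Theorem 3.** *Let $y$ be binary, and let every other variable, observed or hidden, have at least three states. For almost every $\theta$, the following hold simultaneously for all $t>0$.*

*(a) If $t=1$, or if the statement involves $y$, then it holds in $P^t_\theta$ exactly when it is a d-separation.*

*(b) If $t\ne1$ and $y\notin C\cup\{a,b\}$, then $(a,b\mid C)$ holds in $P^t_\theta$ exactly when both $C$ and $C\cup\{y\}$ d-separate $a$ from $b$.*

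*In particular, $\theta$ is safe. If $a$ and $b$ are d-separated by $C$ but not by $C\cup\{y\}$, then the true prevalence is the only one in $(0,1)$ that restores their independence.*

**Proof.** Whether a statement involving $y$ holds does not depend on $t$. So (a) is the theorem that almost every $\theta$ is faithful (Meek, 1995b).

For (b), note that each minor of (1) has degree at most two in $t$. If $C\cup\{y\}$ separates $a$ from $b$, its constant and quadratic coefficients vanish. The minor is then $t$ times its value at $t=1$, and (a) applies.

Assume now that $(a,b\mid C\cup\{y\})$ is connected. Regard the minors as polynomials in $t$ and the affine coordinates of $\theta$. By Lemma 4 they are not all zero. Let $g$ be their greatest common divisor. The cofactors are coprime in $\mathbb R(\theta)[t]$, so their ideal contains a nonzero polynomial in $\theta$ alone.

Outside a null set of $\theta$, every common root of the minors is therefore a zero of an irreducible factor $f$ of $g$ that involves $t$. We show that such an $f$ has no zero with $\theta\in\Theta$ and $0<t\ne1$.

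*Step 1: $f$ is affine in each table.* By Lemma 4, some $3\times3$ submatrix $A$ of some $M^c$ has $\det A\ne0$ as a polynomial. The prime $f$ divides every entry of the adjugate of $A$, so $f^3$ divides $(\det A)^2$. Hence $f^2$ divides $\det A$, which has degree at most three in each table.

*Step 2: $f$ is invariant under even relabellings of the states of any $v\ne y$.* A relabelling permutes the minors up to sign. It therefore permutes, up to scalars, the irreducible factors of $g$ that involve $t$. There are at most two of these. So a 3-cycle multiplies $f$ by a real cube root of unity, which is $1$.

*Step 3: $f$ involves only the tables of $y$ and its ancestors.* Otherwise, let $v$ be the last of the remaining nodes whose table occurs in $f$. No table of a child of $v$ occurs. Average over the even relabellings of $v$. By Steps 1 and 2, this replaces $\theta_v$ by the uniform table without changing $f$, a contradiction.

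*Step 4: unused rows do not matter.* Let $v\ne y$, and restrict to the affine subspace on which $\theta_v(j\mid\cdot)=0$. There the minors do not involve the rows with $x_v=j$ in the tables of the children of $v$. By Lemma 4 with $h=2$, after relabelling, some minor remains nonzero. The restriction of $f$ divides that minor, so it does not involve those rows either.

*Step 5: $f$ depends on $\theta$ only through the prevalence.* First take deterministic tables, and visit the proper ancestors of $y$ in topological order. When a node is reached, its table is constant. By Step 4, we may overwrite its children's unused rows so that they ignore it. This changes neither $f$ nor the value of $y$.

At the end, all tables occurring in $f$ are constant. By Step 2, $f$ equals one of two polynomials $\varphi_0(t),\varphi_1(t)$, according to the value of $y$. Every table is a convex combination of deterministic tables, and both $f$ and $P_\theta(y=1)$ are affine in each table. Hence, for all nonnegative tables,
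$$f(\theta,t)=\varphi_0(t)\,P_\theta(y=0)+\varphi_1(t)\,P_\theta(y=1).$$

Suppose finally that $f(\theta,t)=0$ with $\theta\in\Theta$ and $0<t\ne1$. Then $f$, and with it every minor, vanishes at this $t$ for all tables with the same prevalence. This contradicts Lemma 4. ∎

### 4.4. Gene identification

The corrections used for different statements need not be coordinated. Each query may search for its own.

**Algorithm 1: Reweighted V-structure search.**

*Input:* the sample distribution $Q$ and the selection model $\mathcal W$.

1. Answer each independence query by whether the statement is restorable.
2. With these answers, run the PC algorithm if there are no hidden variables. Otherwise run FCI as for an unselected sample.
3. Return the resulting graph and the genes $g$ with an edge $g\to y$.

**Theorem 4.** *Suppose that the network and the family $\{w^*/w:w\in\mathcal W\}$ satisfy the assumptions of Theorem 1, 2 or 3. For generic $\theta$, in the sense of that theorem, Algorithm 1 returns the same graph as it would from the unselected population. Without hidden variables, it returns exactly the genes that are parents of $y$ in every graph Markov equivalent to $G$. With hidden variables, it returns the population's partial ancestral graph, and every returned gene is an ancestor of $y$.*

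**Proof.** A generic $\theta$ is safe, so Step 1 is a d-separation oracle for $G$ on the observed variables. The family contains the constant weight, so the population is faithful and gives the same oracle. PC and FCI are sound and complete given such an oracle (Meek, 1995a; Spirtes et al., 2000; Zhang, 2008). ∎

The exceptional set can be chosen independently of $w^*$ for product weights, for case–control sampling, and in Theorem 2(a). For a general family in Theorem 1, the same holds after replacing $k$ by $2k$.

For case–control data, a query asks whether some quadratics in one unknown have a common positive root. This test can be run on a finite sample. Assume the conclusion of Theorem 3, with $m$ observed variables of at most $r$ states, conditioning sets of size at most $\ell$, and a prevalence known to lie in a compact interval $J\subset(0,1)$.

For each statement, mix the cases and controls at a prevalence in $J$, take the largest absolute minor, and minimize over $J$. The population value is zero for d-separations. By compactness, it is at least some $\delta>0$ for all other statements.

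An error of $\delta/10$ in each cell probability changes a minor by at most $2\delta/5$. By Hoeffding's inequality and a union bound, the threshold $\delta/2$ answers all queries correctly with probability at least $1-\alpha$, given
$$O\!\left(\delta^{-2}(\ell+2)\log(mr/\alpha)\right)$$
cases and as many controls. The margin $\delta$ depends on the network and may be small.

## 5. Examples

We report no experiments. The following exact examples show where the theorems stop.

**Two states do not suffice.** Let two binary genes have the joint distributions
$$\begin{pmatrix}0.4&0.1\\0.1&0.4\end{pmatrix}\text{ in controls},\qquad\begin{pmatrix}0.1&0.4\\0.4&0.1\end{pmatrix}\text{ in cases}.$$
These arise from the graph $y\to g_1$, $y\to g_2$, $g_1\to g_2$ with prevalence $0.1$, in which no gene causes the disease. At prevalence $1/2$ the genes are independent, so the data also arise from $g_1\to y\leftarrow g_2$.

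The two determinants have opposite signs, and this persists under perturbation. A false V-structure is therefore restored on an open set of parameters. Thus the three states in Theorem 3 are optimal. In particular, the theorem cannot be extended to two-state networks such as those used by Cai et al. (2013).

**Only one variable may be coarse.** Let $y\to y'$ be two binary variables, isolated from the rest. The one-parameter weight $\exp(\tau x_yx_{y'})$ can always make their odds ratio equal to one. So Theorem 1(a) fails with two exceptional variables, however many states the others have.

**Arbitrary weights on pairs are too rich.** The weight $P(x_a)P(x_b)/P(x_a,x_b)$ makes any two variables independent. So Theorem 2(b) does not extend from one-variable factors to two-variable factors. For an isolated edge $a\to b$ with $r$ states, the $(r-1)^2$ log-linear interaction parameters already achieve this. Hence the order $r^2$ in Theorem 1(b) is optimal for fixed $N$.

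## 6. Conclusions and discussion

We have shown that, under the stated conditions on the state spaces, a generic population's independence structure can be recovered from a sample with parametric or product-form selection on observed variables. Neither the graph nor the selection parameters need be known, and hidden variables are allowed. For case–control data, three states per gene suffice, and a V-structure at the disease reveals the prevalence.

Three questions remain. The number of states needed against $k$ parameters, uniformly over graphs, lies between order $\sqrt k$ and $2k+3$. The typical size of the margin $\delta$ is unknown, and it determines how many samples are needed in practice. Finally, our method does not treat selection that depends directly on hidden variables, since reweighting the observed ones cannot in general undo it.
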